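# A Short Proof that Fundamental Forms Graphs Determine Distinct-Distance Point Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

A fundamental forms graph (FFG) joins the points of a cloud in $\mathbb{R}^3$ by a triangulation of the sphere and records a length and a signed dihedral angle on each edge. When pairwise distances are distinct and the graph is built invariantly, a maximally expressive graph neural network on the FFG is a complete invariant of the cloud up to isometry. The original proof rests on Whitney's unique embedding theorem and the discrete fundamental theorem of surfaces. We give a proof of under a page that needs neither. It reads the coordinates back from the network's output, and the only theorem it quotes is the Jordan curve theorem, applied to a triangle. Collinear faces require no separate case.

## Introduction

What a geometric graph neural network (GNN) can distinguish depends on the graph and the features it receives (Joshi et al. 2023). Message passing on distances confuses some point clouds even on the complete graph (Pozdnyakov and Ceriotti 2022). For generic clouds it succeeds exactly when the graph is generically globally rigid (Sverdlov and Dym 2025). Adding dihedral angles allows guarantees on graphs as sparse as the skeleton of a convex polyhedron (Wang et al. 2025).

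*Improving Local Connectivity in Sparse and Rigid Graphs* (Anonymous n.d.), which we call the source paper, takes this idea to arbitrary genus-0 triangle meshes. Its Proposition 0.1 says that, for distinct-distance clouds and an invariant construction, a maximally expressive GNN gives two FFGs the same output exactly when the clouds are congruent. The proof matches the edges of the two graphs, cites Whitney (1932) to match their faces, and cites Wang, Liu, and Tong (2012) to match their coordinates.

Both cited theorems solve harder problems than the proposition poses. We keep the order of edges, faces and points, and replace each theorem by one observation.

1. **A face can be recognized among the neighbors of one of its vertices.** Those neighbors form a cycle, and it suffices to see what happens when two of them are deleted. There is no need to establish 3-connectivity or to compare two embeddings.
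2. **The mesh to be recovered already exists.** Its points can therefore be computed one at a time by the law of cosines, with no integrability condition to state or check.

The argument also accounts for the unknown orientation of the mesh, on which the signs of the angles depend. Its ingredients are classical, and we credit them after the proof.

## Background

We fix notation for clouds and networks and state the one theorem we quote.

**Point Clouds** A point cloud $X=(x_1,\dots,x_m)$ consists of $m\ge3$ distinct points of $\mathbb{R}^3$. It is *distinct-distance* if the numbers $\|x_i-x_j\|$, $i<j$, are all different. We write $X\cong X'$ if a relabeling and an element of $E(3)$, possibly a reflection, carry $X$ to $X'$.

**Geometric GNNs** Let $\mathcal G$ be a graph with neighborhoods $\mathcal N_i$ and edge features $e_{ij}=e_{ji}$. Starting from a constant $f_i^{(0)}$, a GNN of depth $T\ge1$ computes

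$$f_i^{(k+1)}=\mathrm{UPD}\Big(f_i^{(k)},\ \mathrm{AGG}\{\!\{(f_i^{(k)},f_j^{(k)},e_{ij}):j\in\mathcal N_i\}\!\}\Big),$$

$$F(\mathcal G)=\mathrm{Readout}\{\!\{f_i^{(T)}:i\in\mathcal V\}\!\},$$

where double braces denote multisets. It is *maximally expressive* if UPD, AGG and Readout are injective.

**Drawings** Graphs are drawn on the sphere without crossings, with polygonal arcs as edges. The Jordan curve theorem for polygons says that the complement of a simple closed polygonal curve has exactly two regions, each with the whole curve as its boundary (Diestel 2017, Chapter 4). In particular, the two sectors that the curve forms at any of its points lie in different regions.

## Fundamental Forms Graph Family

The objects below are those of the source paper, including its convention for degenerate faces.

**Definition 0.1.** *(Closed Genus-0 Triangle Mesh)* A mesh $\mathcal M=(\mathcal V,\mathcal E,\mathcal T,X)$ on a cloud $X$ is a maximal planar graph on $\mathcal V=\{1,\dots,m\}$, drawn as a triangulation of the sphere with face set $\mathcal T$.

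The drawing is independent of $X$, so the triangles in $\mathbb{R}^3$ may intersect or degenerate. For $m\ge4$, being a triangulation means that the neighbors of each vertex $p$, in the order in which their edges leave $p$, form a cycle $C_p$, and that the faces at $p$ are the triangles $pqr$ with $q,r$ consecutive on $C_p$. Since the graph is connected, one can pass from any face to any other by crossing edges.

**Fundamental Forms on Meshes** Every mesh carries an *orientation*: a cyclic order on each face such that the two faces at an edge traverse it in opposite directions. Each oriented face $\tau=(p,q,r)$ carries a unit *normal* $n_\tau$, orthogonal to its sides, with

$$(x_q-x_p)\times(x_r-x_p)=\lambda n_\tau,\qquad\lambda\ge0. \tag{1}$$

This fixes $n_\tau$ unless the face is collinear, in which case any unit vector orthogonal to its line is allowed.

Put $l_{pq}=\|x_q-x_p\|$ and $t=(x_q-x_p)/l_{pq}$, and let $\sigma$ be the other face at $pq$. The *signed dihedral angle* is

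$$\phi_{pq}=\operatorname{atan2}\big((n_\tau\times n_\sigma)\cdot t,\ n_\tau\cdot n_\sigma\big).$$

Exchanging $\tau$ and $\sigma$ negates both $t$ and the cross product, so $\phi_{pq}=\phi_{qp}$. In the orthonormal basis $n_\tau,\ t\times n_\tau$ of $t^\perp$, the definition reads

$$n_\sigma=\cos\phi_{pq}\;n_\tau+\sin\phi_{pq}\;(t\times n_\tau). \tag{2}$$

Translating a mesh, or rotating it with its normals, preserves all lengths and angles. So does *inverting* it, by which we mean negating every point and every normal and reversing every face. Indeed, (1) still holds, $t$ is negated twice, and both sides of (2) change sign.

## Fundamental Forms Graph

**Definition 0.2.** *(Fundamental Forms Graph)* An FFG of $X$ is the graph $(\mathcal V,\mathcal E)$ of a mesh on $X$, with edge features $e_{ij}=(l_{ij},\phi_{ij})$. The faces, orientation, normals and coordinates are not recorded.

**Definition 0.3.** *(Constructor)* A constructor $\mathrm{FFGC}$ assigns to each cloud an FFG of that cloud. It is *invariant* if congruent distinct-distance clouds receive the same graph and features, up to relabeling.

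The source paper assumes invariance in the last sentence of its proof. We put the assumption in the statement.

**Proposition 0.1.** *(Complete Invariant)* Let $F$ be a maximally expressive GNN of any depth $T\ge1$, and let $X,X'$ be distinct-distance clouds. If $\mathcal G=\mathrm{FFGC}(X)$ and $\mathcal G'=\mathrm{FFGC}(X')$ for an invariant constructor, then

$$F(\mathcal G)=F(\mathcal G')\iff X\cong X'.$$

The implication from left to right holds for arbitrary FFGs of $X$ and $X'$.

*Proof.* If $X\cong X'$, invariance makes $\mathcal G'$ a relabeling of $\mathcal G$, and $F$ ignores labels. For the other direction, we recover $X$ up to congruence from $F(\mathcal G)$ alone.

*Edges.* The readout and the last layer are injective, so $F(\mathcal G)$ determines the multisets $B_i=\{\!\{e_{ij}:j\in\mathcal N_i\}\!\}$ up to the numbering of the vertices. No two edges have the same feature. Hence, for $i\ne j$, the intersection $B_i\cap B_j$ is $\{e_{ij}\}$ if $ij$ is an edge and is empty otherwise. This gives the graph and its features. If $m=3$, the three lengths determine $X$, so let $m\ge4$.

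*Faces.* A triangle $pqr$ of the graph is a face exactly when $\mathcal N_p\setminus\{q,r\}$ induces a connected subgraph. To see this, delete $q$ and $r$ from the cycle $C_p$. If $pqr$ is a face, they are consecutive and a path remains. Otherwise two nonempty paths remain, and the edges from $p$ to these two paths leave on opposite sides of the closed curve $pqr$. By the Jordan curve theorem the paths lie in different regions, so no edge joins them.

*Points.* Choose a face $\tau$ and an ordering $(p,q,r)$ of it. Inverting the mesh if necessary, we may assume that this is its orientation. After a translation and a rotation, $x_p=0$, $x_q=(l_{pq},0,0)$ and $n_\tau=(0,0,1)$.

Whenever we know the orientation $(p,q,r)$ of a face $\tau$, its normal, and the points $x_p,x_q$, we also know its third point:

$$x_r=x_p+a\,t+\sqrt{l_{pr}^2-a^2}\;(n_\tau\times t),\qquad a=\frac{l_{pq}^2+l_{pr}^2-l_{qr}^2}{2\,l_{pq}}. \tag{3}$$

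Here $t=(x_q-x_p)/l_{pq}$ and $n_\tau\times t$ form an orthonormal basis of $n_\tau^\perp$, which contains $x_r-x_p$. The law of cosines gives the first coordinate $a$, and (1) makes the second nonnegative.

Now cross any edge of $\tau$. The next face traverses that edge in the opposite direction, has two known points, and has the normal given by (2). So (3) applies to it as well. Continuing in this way reaches every face, and hence every point. $\square$

## Graph Construction Properties

The proof is complete, and this section only examines its hypotheses.

**Distinctness.** We used only that the edge features of $\mathcal G$ are pairwise different. This can be read from $F(\mathcal G)$, since it says that every feature present occurs exactly twice among the $B_i$. The forward implication therefore holds as soon as one of the two FFGs has pairwise different edge features, even if the clouds have repeated distances.

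**Degenerate faces.** On a collinear face the square root in (3) is zero, while (2) still passes the normal on to the next face. We divide only by edge lengths, so the proof covers even a cloud lying on one line.

**Invariance.** This assumption cannot be weakened. If congruent distinct-distance clouds always receive the same output, then by the first step of the proof they receive the same graph and features, so the constructor is invariant.

Nor is it automatic. Suppose the oriented faces are chosen from the distance matrix alone, and let $X$ be a nondegenerate distinct-distance tetrahedron. Then $X$ and $-X$ receive the same normals but opposite vectors $t$. Every angle changes sign, and none is $0$ or $\pi$, so the two FFGs differ.

The standard device of a canonical pose (see, e.g., Kaba et al. 2023) makes any deterministic constructor invariant on distinct-distance clouds.

1. Order the points lexicographically by their sorted lists of distances. There are no ties, because for distinct $i,j,k$ the number $\|x_i-x_k\|$ is in the list of $i$ and not in that of $j$.
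2. Apply Gram–Schmidt to $x_2-x_1,\dots,x_m-x_1$, skipping dependent vectors. Let $X^\circ$ list the coordinates of the vectors $x_i-x_1$ in the resulting basis, padded with zeros.
3. Run the constructor on $X^\circ$.

An isometry $x\mapsto Qx+b$ preserves the order and multiplies both the differences and the basis by $Q$. Thus $X^\circ$ depends only on the congruence class of $X$. Moreover $X^\circ\cong X$, so translations, rotations and possibly an inversion carry the constructed mesh back to $X$ without changing its features.

## Characterization of Prior Approaches

**Recovering Edges** Proposition 0.1 is due to Anonymous (n.d.), whose proof is the only earlier one we know. Our first step is that paper's argument in condensed form. Sverdlov and Dym (2025) also use distinct lengths to recover a graph from one round of message passing.

**Recovering Faces** The source paper uses the theorem that a 3-connected planar graph has an essentially unique embedding (Whitney 1932). This requires in addition that maximal planar graphs on at least four vertices are 3-connected. Brinkmann (2020) proves Whitney's theorem briefly, by comparing the cyclic orders of two embeddings and finding crossing curves in each of two cases. Another route is Tutte's (1963) description of the faces as the induced non-separating cycles. Our test is a local form of that description for triangulations, and we do not claim it as a new fact of graph theory. Restricting it to $\mathcal N_p$ is what makes it quick to prove, because the cycle $C_p$ supplies all the connectivity needed.

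**Recovering Points** Wang, Liu, and Tong (2012) give an integrability condition under which prescribed lengths and angles come from a mesh, unique up to rotation and translation. The proposition needs only uniqueness. Propagating a frame across a mesh, as in (2) and (3), is a standard idea in that work and elsewhere in geometry processing (Lipman et al. 2005; Sassen et al. 2019). The source paper observes, separately from its proof, that the choice of normal on a collinear face does not affect the third point. Formula (3) absorbs that observation. The congruence theorems of Stoker (1968) and of Cho and Kim (2023) allow non-triangular faces, but they assume strict convexity or exclude collinear triples, so they do not cover all the meshes considered here.

## Concluding Remarks

For a distinct-distance cloud, the output of a maximally expressive GNN on any FFG can be decoded directly. Intersections of multisets give the edges, a connectivity test in one neighborhood gives the faces, and two vector identities give the points. With an invariant constructor this is the full completeness theorem of the source paper. Like that theorem, it concerns exact features and injective layers, and it makes no claim about stability under noise.

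## References

Anonymous. n.d. Improving Local Connectivity in Sparse and Rigid Graphs. Anonymous submission.

Brinkmann, G. 2020. A Simple and Elementary Proof of Whitney's Unique Embedding Theorem. arXiv:2005.04895.

Cho, Y.; and Kim, S. 2023. Rigidity of Nonconvex Polyhedra with Respect to Edge Lengths and Dihedral Angles. arXiv:2307.14769.

Diestel, R. 2017. *Graph Theory*. Springer, 5th edition.

Joshi, C. K.; Bodnar, C.; Mathis, S. V.; Cohen, T.; and Liò, P. 2023. On the Expressive Power of Geometric Graph Neural Networks. In *International Conference on Machine Learning*, 15330–15355.

Kaba, S.-O.; Mondal, A. K.; Zhang, Y.; Bengio, Y.; and Ravanbakhsh, S. 2023. Equivariance with Learned Canonicalization Functions. In *International Conference on Machine Learning*.

Lipman, Y.; Sorkine, O.; Levin, D.; and Cohen-Or, D. 2005. Linear Rotation-Invariant Coordinates for Meshes. *ACM Transactions on Graphics*, 24(3): 479–487.

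Pozdnyakov, S. N.; and Ceriotti, M. 2022. Incompleteness of Graph Neural Networks for Points Clouds in Three Dimensions. arXiv:2201.07136.

Sassen, J.; Heeren, B.; Hildebrandt, K.; and Rumpf, M. 2019. Solving Variational Problems Using Nonlinear Rotation-Invariant Coordinates. In *Eurographics Symposium on Geometry Processing, Posters*.

Stoker, J. J. 1968. Geometrical Problems Concerning Polyhedra in the Large. *Communications on Pure and Applied Mathematics*, 21: 119–168.

Sverdlov, Y.; and Dym, N. 2025. On the Expressive Power of Sparse Geometric MPNNs. In *International Conference on Learning Representations*. arXiv:2407.02025.

Tutte, W. T. 1963. How to Draw a Graph. *Proceedings of the London Mathematical Society* (3), 13: 743–767.

Wang, S.-H.; Huang, Y.; Baker, J. M.; Sun, Y.-E.; Tang, Q.; and Wang, B. 2025. A Theoretically-Principled Sparse, Connected, and Rigid Graph Representation of Molecules. In *International Conference on Learning Representations*.

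Wang, Y.; Liu, B.; and Tong, Y. 2012. Linear Surface Reconstruction from Discrete Fundamental Forms on Triangle Meshes. *Computer Graphics Forum*, 31(8): 2277–2287.

Whitney, H. 1932. Congruent Graphs and the Connectivity of Graphs. *American Journal of Mathematics*, 54(1): 150–168.
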